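# Exact controllability of the spherical Grushin and symmetric top Schrödinger equations from measurable sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Schrödinger equation on $\mathbb S^2$ for $\mathcal L_\varepsilon=X^2+Y^2+\varepsilon Z^2$, where $X,Y,Z$ generate the rotations about the coordinate axes. For $\varepsilon=0$ this is the spherical Grushin operator. For $\varepsilon>0$ it is the elliptic operator of a symmetric top. For every $\varepsilon\ge0$ except the round case $\varepsilon=1$, we determine all measurable sets and all times for which exact controllability holds.

When $\varepsilon=0$, it holds in time $T$ if and only if the control set fills a fixed proportion of every thin rectangle centred on an equatorial arc of length $T$. When $\varepsilon>0$ and $\varepsilon\neq1$, it holds if and only if the set fills a fixed proportion of every equatorial band, and then it holds in every time. The cost is bounded in terms of $\varepsilon$, the time and this proportion.

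The positive statements rest on a Zygmund inequality for spherical harmonics, localized at every scale near the equator, and on the Turán–Nazarov inequality. The negative statements follow from wave packets of highest weight harmonics.

## 1. Introduction

The Schrödinger equation on a compact manifold is exactly controllable from any open set satisfying the geometric control condition [15]. Much smaller open sets suffice on flat tori [10, 11], on the disk [2] and on negatively curved surfaces [8]. Integrable systems are studied in [1]. Far less is known for sets which are only measurable. On the two-dimensional torus, positive measure is enough [7]. Recent developments on tori can be found in [6, 13].

Tamekue [20] studied the heat equation of the Grushin operator on $\mathbb S^2$. He proved null controllability in large time from two symmetric crowns, and he bounded the minimal time from below by testing with the highest weight spherical harmonics. We show that, for the Schrödinger equation, these harmonics and their superpositions are the only obstruction, whatever the measurable control set. This remains true for the elliptic operators $\mathcal L_\varepsilon$ with $\varepsilon\ne1$.

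### 1.1 The 2D Grushin Schrödinger equation

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. The heat equation of $\partial_x^2+x^2\partial_y^2$ may require a positive control time [3]. Burq and Sun found the same phenomenon for the Schrödinger equation.

**Theorem 1.1** ([5]). *Consider $i\partial_tf+\partial_x^2f+x^2\partial_y^2f=0$ on $(-1,1)\times\mathbb T$ with Dirichlet conditions. Let $\omega=(-1,1)\times S$, where $S$ is a nonempty finite union of open arcs. The equation is observable from $\omega$ in time $T$ if and only if $T$ exceeds the length of the longest arc in $\mathbb T\setminus S$.*

They ask in [5, Remark 1.2] what happens when $\omega$ is only a neighbourhood of a segment of the singular line. Other degeneracies and groups of Heisenberg type are treated in [16, 9]. Boulard, Hayat and Trélat [4, Corollary 1.5] extended the negative statement to analytic almost-Riemannian surfaces. All these results concern open sets.

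### 1.2 Setting, main results and strategy of proofs

Let $x$ be the latitude, $y$ the longitude and $d\mu=\cos x\,dx\,dy$. Let $X,Y,Z$ generate the rotations about the three axes, with $Z=\partial_y$. For $\varepsilon\ge0$, set
$$\mathcal L_\varepsilon=X^2+Y^2+\varepsilon Z^2=\frac1{\cos x}\partial_x(\cos x\,\partial_x)+q(x)\partial_y^2,\qquad q(x)=\varepsilon+\tan^2x .$$
The operator $\mathcal L_0$ is the one in [20], and $\mathcal L_1$ is the round Laplacian. For $\varepsilon>0$, $\mathcal L_\varepsilon$ is the Laplacian of the Riemannian metric $dx^2+q^{-1}dy^2$ with respect to $\mu$.

Given a measurable set $\omega\subset\mathbb S^2$, consider
$$i\partial_tf+\mathcal L_\varepsilon f=\mathbf 1_\omega u,\qquad f|_{t=0}=f_0. \tag{1.1}$$
This system is *exactly controllable* from $\omega$ in time $T$ if every $f_0\in L^2(\mathbb S^2)$ can be steered to every $f_1\in L^2(\mathbb S^2)$ by a control $u\in L^2((0,T)\times\omega)$. We measure the thickness of $\omega$ along the equator by
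$$\Gamma_T(\omega)=\inf_{0<r\le1,\ y_0\in\mathbb T}\ \frac1r\int_0^T\!\!\int_{-r}^r\mathbf 1_\omega(x,y_0+t)\,dx\,dt .$$
In particular, $\Gamma_{2\pi}(\omega)>0$ means that $\liminf_{r\to0}r^{-1}\mu(\omega\cap\{|x|<r\})>0$.

**Theorem 1.** *Let $\varepsilon=0$, let $\omega$ be measurable and let $T>0$. System (1.1) is exactly controllable from $\omega$ in time $T$ if and only if $\Gamma_T(\omega)>0$.*

**Theorem 2.** *Let $\varepsilon>0$, $\varepsilon\ne1$, and let $\omega$ be measurable. If $\Gamma_{2\pi}(\omega)>0$, system (1.1) is exactly controllable from $\omega$ in every time $T>0$. Otherwise it is exactly controllable in no time.*

By the Hilbert Uniqueness Method [17], exact controllability is equivalent to the observability inequality
$$\|g_0\|_{L^2(\mathbb S^2)}^2\le C\int_0^T\|e^{it\mathcal L_\varepsilon}g_0\|^2_{L^2(\omega)}\,dt\qquad\text{for all }g_0\in L^2(\mathbb S^2). \tag{1.2}$$
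Both theorems therefore follow from the next one.

**Theorem 3.** *Let $\varepsilon\ge0$, $\varepsilon\ne1$, $T>0$, and let $\omega$ be measurable. Put $\Gamma=\Gamma_T(\omega)$ if $\varepsilon=0$, and $\Gamma=\Gamma_{2\pi}(\omega)$ if $\varepsilon>0$.*

1. *If $\Gamma=0$, then (1.2) fails.*
2. *If $\Gamma\ge\gamma>0$, then (1.2) holds with $C$ depending only on $\varepsilon$, $T$ and $\gamma$.*

**Corollary 1.2.** *Let $\varepsilon\ge0$, $\varepsilon\neq1$, and let $\omega$ be measurable. The following are equivalent:*

- *(a) $\Gamma_{2\pi}(\omega)>0$;*
- *(b) the normalized highest weight harmonics have mass on $\omega$ bounded below;*
- *(c) all normalized eigenfunctions of $\mathcal L_\varepsilon$ have mass on $\omega$ bounded below.*

The positive statement is proved in three steps.

1. Consider harmonics with nearly equal eigenvalues, restricted to a thin band. We show that their Gram matrix on any measurable set is diagonal up to a controlled Hilbert–Schmidt error. This adapts Zygmund's argument on the torus [21]. Oscillation in latitude replaces orthogonality of characters.
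2. We convert this bound into observability in arbitrarily small time, with a constant depending on the set only through its density. Here we adapt Nazarov's spreading argument for lacunary series [19].
3. We sum over the scales at which harmonics concentrate near the equator. For $\varepsilon=0$, the scales are separated by their frequency in $y$, and the smallest scales carry the transport waves which cause the minimal time. For $\varepsilon>0$, the estimate of step 2 holds across many scales with a single constant, and we use a Whitney decomposition.

### 1.3 Comments and open questions

Since $T\mapsto\Gamma_T(\omega)$ is Lipschitz, Theorem 1 also settles the critical case: controllability fails at the minimal time. That time lies in $[0,2\pi)$ or is infinite. Here are three examples.

- Let $\omega$ be a cap of radius $a<\pi/2$ centred on the equator. For $\varepsilon=0$, controllability holds exactly when $T>2\pi-2a$. This answers the spherical version of the question of Burq and Sun. For $\varepsilon>0$, $\varepsilon\ne1$, it holds for every $T$. For $\varepsilon=1$ it never holds, because the closed cap misses a great circle. So the value $\varepsilon=1$ must be excluded.
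- Let $\omega=\{|x|<1,\ y\in S\}$, where $S$ is a Cantor set of positive measure. Although $\omega$ has no interior, it controls the equation in every time for $\varepsilon>0$, $\varepsilon\ne1$, and in some time less than $2\pi$ for $\varepsilon=0$.
- Crowns at positive distance from the equator control the heat equation of $\mathcal L_0$ in large time [20]. They never control (1.1).

We know of no earlier characterization of the measurable control sets for a Schrödinger equation on a compact curved surface. The condition on $\Gamma_T$ resembles Luecking's condition for dominating sets in Bergman spaces [18]. This is natural, since the highest weight harmonics span the polynomials in $x_1+ix_2$, where $x_1,x_2$ are Cartesian coordinates in the equatorial plane.

Our proof uses the explicit quadratic spectrum. It does not cover the Dirichlet cylinder of Theorem 1.1, general surfaces of revolution or the round sphere. We also give no explicit formula for the constant in (1.2).

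### 1.4 Structure of the paper

Section 2 describes the Fourier decomposition and the one-dimensional profiles. Section 3 contains three general inequalities for measurable sets. Section 4 proves a local observability estimate on thin bands. Theorem 3 is proved in Section 5, the negative statement first.

## 2. Well-posedness, Fourier decomposition and the 1D profiles

### 2.1 Fourier decomposition of solutions

The operator $\mathcal L_\varepsilon=\mathcal L_1-(1-\varepsilon)Z^2$ is diagonal in the basis of spherical harmonics. This defines its self-adjoint realization, and Duhamel's formula solves (1.1). We use $H=\frac14-\mathcal L_\varepsilon$, which changes free solutions only by a phase.

A *mode* is a pair $j=(L,n)$, where $L=\ell+\frac12$, $\ell\in\mathbb N$, $n\in\mathbb Z$ and $|n|\le\ell$. We write $L_j,n_j$ when needed, and set
$$E_j=L^2-(1-\varepsilon)n^2,\qquad k_j=L-|n|,\qquad h_j=\sqrt{1-n^2/L^2}.$$
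Here $E_j$ is the eigenvalue of $H$, and $h_j$ is the width of the band in which the harmonic lives. Note that
$$\tfrac12\le k_j\le Lh_j^2\le2k_j,\qquad E_j=L^2h_j^2+\varepsilon n^2 .$$

As in [20], we multiply functions by $\sqrt{\cos x}$ to remove the weight. We also give $\mathbb T$ total mass one. The normalized harmonics become $w_j(x)e^{iny}$, where
$$w_j(x)=\pm\Big(L\frac{(\ell-|n|)!}{(\ell+|n|)!}\cos x\Big)^{1/2}P_\ell^{|n|}(\sin x).$$
Exactly one of $w_j(0)$ and $w_j'(0)$ is nonzero, and we choose the sign making it positive. The Legendre equation reads
$$w_j''+\Big(p_j^2+\frac1{4\cos^2x}\Big)w_j=0,\qquad p_j^2=E_j-qn^2=L^2\,\frac{h_j^2-\sin^2x}{\cos^2x}. \tag{2.1}$$

By density, it suffices to consider solutions which are finite sums
$$g(t,x,y)=\sum_ja_je^{-iE_jt}w_j(x)e^{in_jy}.$$
For these, $\|g(t)\|=\|a\|$, the $\ell^2$ norm of the coefficients. Modes with the same $n$ have eigenvalues at least $2$ apart. Parseval's identity in $y$ and the direct Ingham inequality in $t$ thus give, for any numbers $u_j$,
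$$\int_0^T\!\!\int_{\mathbb T}\Big|\sum_ju_je^{-iE_jt}e^{in_jy}\Big|^2\le C_T\sum_j|u_j|^2. \tag{2.2}$$

### 2.2 The 1D profiles

We write $u\asymp v$ when $u/v$ lies between two positive constants.

**Lemma 2.1.** *The following hold uniformly in $j$. Let $0<\theta\le\frac12$.*

1. *On $|x|\le h_j/2$, we have $\sqrt{h_j}\,w_j=\varrho\cos\vartheta$ with $\varrho\asymp1$ and $\vartheta'\asymp Lh_j$.*
2. *On $|x|\le(1-\theta)h_j$,*
$$w_j=\alpha_j(L/p_j)^{1/2}\cos S_j+O_\theta\big(h_j^{-1/2}k_j^{-1}\big),\qquad S_j'=p_j,\quad\alpha_j\asymp1 .$$
3. *If $h_j^2\le\theta$ and $k_j\ge K(\theta)$, then $\int_{|x|\ge(1-\theta)h_j}w_j^2\le C\sqrt\theta$.*
4. *If $k_j=k_{j'}\le K$ and $0<n_j\le n_{j'}\le2n_j$, then $\|w_j-w_{j'}\|_{L^2(|x|\le h_j/2)}\le C_K(n_{j'}-n_j)/n_j$.*

*Proof.* Put $b_m=(m-1)!!/m!!$. The classical values of the Legendre functions at zero give
$$w_j(0)^2=Lb_{\ell+n}b_{\ell-n}\quad(\ell-n\text{ even}),\qquad w_j'(0)^2=\frac L{b_{\ell+n}b_{\ell-n}}\quad(\ell-n\text{ odd}). \tag{2.3}$$
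Let $h=h_j$, $\kappa=Lh^2\asymp k_j$ and $f(s)=\sqrt h\,w_j(hs)$. Define $\alpha_j>0$ by $\alpha_j^2=f(0)^2+f'(0)^2/\kappa^2$. By (2.3) and Wallis' formula, $\alpha_j\asymp1$, and $\alpha_j^2\to2/\pi$ as $k_j\to\infty$.

Equation (2.1) becomes $f''+(\kappa^2U+V)f=0$, with
$$U=\frac{1-h^{-2}\sin^2(hs)}{\cos^2(hs)},\qquad V=\frac{h^2}{4\cos^2(hs)}.$$
On $|s|\le1-\theta$, these functions and their derivatives are bounded, and $U\ge\theta$. Also $U(0)=1$ and $U'(0)=0$.

Let $\widetilde U=U+\kappa^{-2}V$. The energy $\widetilde Uf^2+\kappa^{-2}f'^2$ has derivative $\widetilde U'f^2$. By Gronwall's lemma it is comparable to $1$ on $|s|\le\frac12$. Writing $f=\varrho\cos\vartheta$ and $f'=-\kappa\varrho\sin\vartheta$ gives $\vartheta'=\kappa(\sin^2\vartheta+\widetilde U\cos^2\vartheta)$. This proves 1.

Take $\vartheta_0\in\{0,\pi/2\}$ according to parity. The function $\alpha_jU^{-1/4}\cos(\kappa\int_0^s\sqrt U-\vartheta_0)$ has the same Cauchy data as $f$, and it solves the equation up to $O_\theta(1)$. The energy estimate for the difference gives 2.

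Integrating the square of this approximation, we find, as $k_j\to\infty$,
$$\int_{|x|\le(1-\theta)h}w_j^2=\frac1\pi\int_{|s|\le1-\theta}U^{-1/2}ds+o(1)=\frac2\pi\arcsin\frac{\sin((1-\theta)h)}h+o(1).$$
If $h^2\le\theta$, the last quotient is at least $1-2\theta$. Since $\|w_j\|=1$, this proves 3.

For 4, rescale both profiles by $h_j\asymp_Kn_j^{-1/2}$, and write $p_j^2=k(2n+k)-n^2\tan^2x$. The two rescaled equations have bounded coefficients, which differ by $O_K((n_{j'}-n_j)/n_j)$. The same is true of their Cauchy data, by (2.3) and $b_{m+2}/b_m=(m+1)/(m+2)$. Gronwall's lemma concludes. ∎

**Lemma 2.2.** *Let $\varepsilon=0$ and $A>0$. If $E_j\le4R^2$, then $\int e^{2A|n_jx|/R}w_j^2\,dx\le C_A$.*

*Proof.* Let $\xi=|nx|/R$ and $\Phi=A\xi$. Test the eigenvalue equation on the sphere against $e^{2\Phi}$ times the harmonic. This gives Agmon's inequality
$$\int(n^2\tan^2x-E_j-\Phi'^2)e^{2\Phi}w_j^2\le0 .$$
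Since $|n|\le E_j\le4R^2$, we obtain $\int(\xi^2-M)e^{2A\xi}w_j^2\le0$ with $M=4+16A^2$. Hence
$$\int e^{2A\xi}w_j^2\le\int(M+1-\xi^2)e^{2A\xi}w_j^2\le(M+1)e^{2A\sqrt{M+1}}.\qquad∎$$

## 3. Three inequalities for measurable sets

Let $I$ be an interval and let $m$ be normalized Lebesgue measure on $I\times\mathbb T$. We call $m(F)$ the *density* of $F\subset I\times\mathbb T$. We consider finite families $\psi_j=f_j(x)e^{in_jy}$ such that
$$|f_j|\le A,\qquad m\{|f_j|<\zeta\}\le A\zeta\quad\text{for all }\zeta>0. \tag{3.1}$$

### 3.1 A spreading lemma

We use the Turán–Nazarov inequality [19] in the following form. If $P(s)=\sum_{r=1}^Nz_re^{i\xi_rs}$ with $\xi_r$ real, and $S\subset[0,1]$ has measure at least $\beta$, then
$$\sup_{[0,1]}|P|^2\le C(N,\beta)\int_S|P|^2. \tag{3.2}$$
The next proof follows the scheme of Nazarov's work on lacunary series [19], using translations in $y$ only.

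**Lemma 3.1.** *Assume (3.1), that the integers $n_j$ are distinct, and that*
$$\sum_{j\ne j'}\Big|\int G\psi_j\overline{\psi_{j'}}\,dm\Big|^2\le A\int|G|^2dm\qquad\text{for all }G\in L^2(m). \tag{3.3}$$
*If $m(F)\ge\gamma$, then $\int_F|\sum a_j\psi_j|^2dm\ge c(A,\gamma)\|a\|^2$.*

*Proof.* By (3.1), there is $b=b(A,\gamma)>0$ such that $\int_{F'}|\psi_j|^2dm\ge b$ whenever $m(F')\ge\gamma/2$. Fix an integer $N\ge4A/b^2$, and put $\beta=\min(\gamma/(2N),\,b^2/(4A))$.

Call $\gamma'\ge\gamma$ *bad* if there is a sequence of such families, of sums $\phi=\sum a_j\psi_j$ with $\|a\|=1$, and of sets with $m(F)\ge\gamma'$, along which $\int_F|\phi|^2dm\to0$. We show that $\gamma'+\beta/2$ is then bad. Bad numbers are at most $1$, so this proves that $\gamma$ is not bad. Below, limits are taken along the sequence, and translations act on $y$.

*Step 1: choice of a translation.* Let $u(x)$ be the mean of $\mathbf 1_F(x,\cdot)$. Then $\int u|\phi|^2dm\ge b$, while (3.3) gives
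$$\Big|\int(\mathbf 1_F-u)|\phi|^2dm\Big|\le\sqrt A\,\|\mathbf 1_F-u\|_{L^2(m)} .$$
So eventually $\|\mathbf 1_F-u\|^2_{L^2(m)}>\beta$. This squared norm is the mean over $t\in\mathbb T$ of $d(t)=m((F+t)\setminus F)$. The function $d$ is continuous and even, and $d(0)=0$. Let $t\in(0,\pi]$ be the first point with $d(t)=\beta$.

*Step 2: concentration of the frequencies.* Fix $s\in[0,1]$. The set $F'=\bigcap_{r=0}^N(F-rst)$ has density at least $\gamma-N\beta\ge\gamma/2$. The Gram matrix of the $\psi_j$ on $F'$ has diagonal entries at least $b$. Its off-diagonal part has squared Hilbert–Schmidt norm at most $A$. Hence the matrix is at least $b/2$ on a subspace of codimension at most $N$.

The $N+1$ translates $\phi(\cdot+rst)$ tend to zero in $L^2(F')$. Their coefficient vectors $(a_je^{in_jrst})_j$ have norm one, and some combination of them with a unit vector of weights lies in that subspace. This combination tends to zero. So the Gram determinant of these $N+1$ vectors tends to zero, uniformly in $s$.

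Let $\nu=\sum|a_j|^2\delta_{n_jt}$. By the Cauchy–Binet and Vandermonde formulas, the determinant equals
$$\frac1{(N+1)!}\int\prod_{r<r'}\big|e^{is\xi_r}-e^{is\xi_{r'}}\big|^2\,d\nu(\xi_0)\cdots d\nu(\xi_N).$$
Fix $\rho\in(0,1)$. If $|\xi|\ge\rho$, the set of $s\in[0,1]$ with $|e^{is\xi}-1|<\zeta$ has measure at most $C\zeta/\rho$. Thus, when the $\xi_r$ are $\rho$-separated, the integral of the product over $s\in[0,1]$ is at least $c(N,\rho)>0$. Consequently, $N+1$ independent samples of $\nu$ are $\rho$-separated with probability tending to zero.

If the $\rho$-neighbourhood of any $N$ points missed $\nu$-mass at least $\zeta$, this probability would be at least $\zeta^N$. Letting $\rho\to0$ slowly, we find $N$ points $\xi_1,\dots,\xi_N$ such that all but $o(1)$ of the mass of $\nu$ lies within $o(1)$ of them.

Group the corresponding terms of $\phi$ into sums $\phi_1,\dots,\phi_N$. For $z\in I\times\mathbb T$, put $P_z(s)=\sum_r\phi_r(z)e^{i\xi_rs}$. Orthogonality in $y$ gives
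$$\sup_{0\le s\le1}\int|\phi(z+st)-P_z(s)|^2dm(z)\to0. \tag{3.4}$$

*Step 3: spreading.* Let $S_z=\{s\in[0,1]:z+st\in F\}$ and $B=\{z\in F:|S_z|<\beta/4\}$. On each circle $\{x\}\times\mathbb T$, an arc of length $t$ meets $B$ in length at most $\beta t/4$. To see this, take points of $B$ approaching the infimum of $B$ on the arc. At most $4\pi/t$ such arcs cover the circle, so $m(B)\le\beta/2$.

By (3.2) and (3.4),
$$\int_{F\setminus B}|P_z(1)|^2dm\le C\int_0^1\!\!\int\mathbf 1_F(z+st)|P_z(s)|^2dm\,ds\to0 .$$
Using (3.4) again, $\phi$ tends to zero in $L^2$ of the set $F\cup((F\setminus B)+t)$. This set has density at least $\gamma'+\beta/2$. ∎

### 3.2 Observability in small time

A *window* is a closed interval of values of $E_j$.

**Lemma 3.2.** *Given $T,b,A>0$, there are $W\ge6$ and $c>0$ with the following property. Let $(\psi_j)$ be a finite family in a Hilbert space, and let $E_j$ be real numbers. Assume that:*

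- *(a) $b\|a\|\le\|\sum a_j\psi_j\|\le A\|a\|$ whenever $a$ is supported in a window of length $6$;*
- *(b) $\sum_{j\ne j'}|\langle\psi_j,\psi_{j'}\rangle|^2\le A\sqrt W$, where $j,j'$ range over any window of length $W$.*

*Then $U_a(t)=\sum a_je^{-iE_jt}\psi_j$ satisfies $\int_0^T\|U_a\|^2dt\ge c\|a\|^2$.*

*Proof.* We may assume $T\le1$. Constants $C$ do not depend on $W$. Put $\mathcal N(v)^2=\int_0^{T/2}\|U_v\|^2dt$. Majorize $\mathbf 1_{[0,T]}$ by an integrable function with Fourier support in $[-1,1]$, and split $v$ into unit windows. Then (a) gives $\mathcal N(v)\le C\|v\|$.

Let $D=\lceil4Ab^{-4}\sqrt W\rceil$. On a window of length $W$, the matrix of $\mathcal N^2$ has diagonal entries at least $b^2T/2$. Its off-diagonal part has squared Hilbert–Schmidt norm at most $(T/2)^2A\sqrt W$. Therefore
$$\mathcal N(v)^2\ge\tfrac14b^2T\|v\|^2\quad\text{on a subspace of codimension at most }D. \tag{3.5}$$

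Choose a Gevrey function $\rho\ge0$ supported in $(0,T/2)$, with integral one and $|\hat\rho(\xi)|\le Ce^{-|\xi|^{3/4}}$. Here $\hat\rho(\xi)=\int\rho(t)e^{-it\xi}dt$, so $|\hat\rho|\ge\frac12$ on $[-1,1]$.

Suppose $a\neq0$ and $\int_0^T\|U_a\|^2\le\zeta^2\|a\|^2$, with $\zeta>0$. For a polynomial $P$ and $\lambda\in\mathbb R$, put $a^P_j=(P\hat\rho)(E_j-\lambda)a_j$. If $\hat\rho_P=P\hat\rho$, then $\rho_P$ is supported in $(0,T/2)$ and
$$U_{a^P}(t)=\int\rho_P(t')e^{i\lambda t'}U_a(t+t')\,dt' .$$
Plancherel's theorem in $\lambda$ yields $\sum_{r\le D}\int\mathcal N(a^{\xi^r})^2d\lambda\le C_W\zeta^2\|a\|^2$.

Let $M(\lambda)=\sum_{|E_j-\lambda|\le1}|a_j|^2$, whose integral is $2\|a\|^2$. Comparing integrals, we find $\lambda$ with $M(\lambda)>0$ and
$$\sum_j\frac{|a_j|^2}{1+(E_j-\lambda)^2}+\frac1{C_W\zeta^2}\sum_{r\le D}\mathcal N(a^{\xi^r})^2\le3M(\lambda). \tag{3.6}$$
Translate the $E_j$ and rescale $a$ so that $\lambda=0$ and $M(0)=1$.

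By counting dimensions, there is $P\ne0$ of degree at most $D$ such that the restriction of $a^P$ to $|E_j|\le W/2$ lies in the subspace (3.5). Normalize it as $P=P_1P_2$, where
$$P_1(\xi)=\prod_{|z|\le2}(\xi-z),\qquad P_2(\xi)=\prod_{|z|>2}(1-\xi/z),$$
and $z$ runs over the roots with multiplicity. The coefficients of $P$ and $P_2$ are at most $3^D$, and $|P(\xi)|\le(2+|\xi|)^D$. From (3.5) and (3.6),
$$\|a^P\|\le C\mathcal N(a^P)+C\|\mathbf 1_{|E_j|>W/2}\,a^P\|\le C_W\zeta+C\delta_W,$$
where $\delta_W=\sup_{\xi\ge W/2}(2+\xi)^{D+1}e^{-\xi^{3/4}}$.

Now let $v=a^{P_2}$. Since $|P_1|\ge1$ outside $[-3,3]$, we have $\|\mathbf 1_{|E_j|>3}v\|\le\|a^P\|$. Since $|P_2|\ge2^{-D}$ on $[-1,1]$, we have $\|\mathbf 1_{|E_j|\le3}v\|\ge2^{-D-1}$. Applying (a) at each time gives
$$2^{-D-1}\le C\mathcal N(\mathbf 1_{|E_j|\le3}v)\le C\mathcal N(v)+C\|a^P\|\le C_W\zeta+C\delta_W .$$
As $D=O(\sqrt W)$, we have $2^D\delta_W\to0$ when $W\to\infty$. Fixing $W$ large bounds $\zeta$ from below. ∎

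We call a family $(f_j,n_j,E_j)$ *$(A,W_0)$-regular* if it satisfies (3.1) and the following condition. In every window of length $W\in[1,W_0]$, the $n_j$ are distinct and (3.3) holds with $A\sqrt W$ in place of $A$.

**Proposition 3.3.** *Given $A,\gamma,T>0$, there are $W_0$ and $C$ such that, for every $(A,W_0)$-regular family and every $F$ of density at least $\gamma$,*
$$\|a\|^2\le C\int_0^T\!\!\int_F\Big|\sum_ja_je^{-iE_jt}f_j(x)e^{in_jy}\Big|^2dm\,dt .$$

*Proof.* Apply Lemma 3.2 in $L^2(F,m)$. Hypothesis (a) follows from Lemma 3.1 and orthogonality in $y$. Hypothesis (b) is (3.3) with $G=\mathbf 1_F$. ∎

### 3.3 Frequency cutoffs on a measurable set

The next lemma lets us localize in frequency without enlarging the observation set. It is in the spirit of the Logvinenko–Sereda theorem, see [14]. We write $D_y=-i\partial_y$.

**Lemma 3.4.** *Let $\psi\in C_c^\infty(\mathbb R)$ and $\zeta>0$. There is $C$ such that, for every $N>0$, every measurable $F\subset\mathbb T$ and every trigonometric polynomial $f$,*
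$$\|\psi(D_y/N)f\|^2_{L^2(F)}\le\zeta\|e^{|D_y|/N}f\|^2_{L^2(\mathbb T)}+C\|f\|^2_{L^2(F)} .$$

*Proof.* For $u$ holomorphic on $|\operatorname{Im}z|<1$, let $\|u\|_*^2$ be the area integral of $|u|^2(1+|\operatorname{Re}z|)^{-2}$ over this strip. Let $\check\psi$ be the convolution kernel of $\psi(D_y)$ on $\mathbb R$. We claim that, for all measurable $S\subset[0,1]$,
$$\int_S|\check\psi*u|^2\le\frac\zeta4\|u\|_*^2+C\int_S|u|^2 .$$

Otherwise there are $u_r,S_r$ with $\|u_r\|_*=1$ which violate this for $C=r$. The mean value inequality gives $|u_r(y)|\le C'(1+|y|)$ on $\mathbb R$, so $\check\psi*u_r$ is bounded on $[0,1]$. Hence $|S_r|$ is bounded below and $\int_{S_r}|u_r|^2\to0$. A subsequence of $u_r$ converges locally uniformly. Its limit must vanish, because a nonzero holomorphic function is small only on a subset of $[0,1]$ of small measure. By dominated convergence, $\check\psi*u_r\to0$ uniformly on $[0,1]$. This is a contradiction.

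Apply the claim to $u(z)=f(y_0+z/N)$ and $S=\{s\in[0,1]:y_0+s/N\in F\}$, and integrate over $y_0\in\mathbb T$. The integral of $\|u\|_*^2$ is at most $4\|e^{|D_y|/N}f\|^2$. ∎

## 4. A local observability estimate

From now on $\varepsilon\ne1$, and constants may depend on $\varepsilon$.

### 4.1 Lattice points

Let $Q(L,n)=L^2-(1-\varepsilon)n^2$, and let $B$ be the associated bilinear form. It is nondegenerate because $\varepsilon\ne1$. The collinearity arguments below go back to Jarník [12].

**Lemma 4.1.** *Fix $0<\sigma\le1$, with $\sigma<1$ if $\varepsilon=0$. Let $W,\Lambda\ge1$, and set*
$$\Sigma=\{(L,n)\in(\mathbb Z+\tfrac12)\times\mathbb Z:\ |n|\le\sigma|L|,\ E_0\le Q(L,n)\le E_0+W\}.$$
*There is $C=C(\varepsilon,\sigma)$ such that, for $E_0$ large in terms of $\varepsilon,\sigma,W,\Lambda$:*

1. *each disc of radius $\Lambda$ contains at most $C\sqrt W$ points of $\Sigma$;*
2. *for each $v\in\mathbb Z^2\setminus\{0\}$, at most $C\sqrt W$ points $z$ satisfy $z\in\Sigma$ and $z-v\in\Sigma$.*

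*Proof.* On the cone $|n|\le\sigma|L|$, we have $Q(z)\asymp|z|^2$. By nondegeneracy and compactness, for each $c_0>0$ there is $c>0$ such that, for $z\ne0$,
$$|Q(z)|\ge c_0|z|^2\ \text{ and }\ |B(z,v)|\le c|z||v|\quad\Longrightarrow\quad|Q(v)|\ge c|v|^2. \tag{4.1}$$

Suppose that $z,z+v_1,z+v_2$ are points of $\Sigma$ in the disc. Then $|B(z,v_r)|\le C(W+\Lambda^2)$. If the integer $\det(v_1,v_2)$ were nonzero, $|z|$ would be bounded in terms of $W$ and $\Lambda$. So all the points lie on a line $z+\mathbb Zv$, with $v$ primitive. If there are at least two of them, (4.1) gives $|Q(v)|\ge c$. A quadratic polynomial with such a leading coefficient takes values in an interval of length $W$ at $O(\sqrt W)$ integers. This proves 1.

For 2, let $z'=z-v$ and $u=z+z'$. Then $|B(u,v)|\le W$. Also $Q(u)=2Q(z)+2Q(z')-Q(v)$ lies in a fixed interval of length $4W$.

We first check that $|Q(v)|\ge c|v|^2$. If the first coordinates of $z,z'$ have opposite signs, $v$ lies in the cone. Otherwise $u$ lies in the cone and is large, so (4.1) applies.

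Write $u=sv^\perp+tv/|v|$, where $v^\perp$ is a unit vector with $B(v,v^\perp)=0$. Then $|t|\le CW/|v|$, and $|Q(v^\perp)|\ge c$ by (4.1). If $|v|\ge W$, then $t=O(1)$ and $s^2$ lies in an interval of length $O(W)$. This leaves $O(\sqrt W)$ lattice points. If $|v|<W$, then $t=O(W)$ and $s^2$ lies in an interval of length $O(W^2)$. So $z$ lies in two discs of radius $O(W)$, and we apply 1. ∎

For $\varepsilon=0$ we also need points near the null cone of $Q$. In the coordinates $d=L-n$ and $e=L+n$, we have $Q=de$.

**Lemma 4.2.** *Let $W\ge1$. Let $\Sigma$ be the set of $(d,e)\in(\mathbb Z+\frac12)^2$ with $d,e>8W^3$ and $de$ in a given window of length $W$. Then $d$ is injective on $\Sigma$. For each $v\in\mathbb Z^2\setminus\{0\}$, at most $C\sqrt W$ points $z$ satisfy $z\in\Sigma$ and $z+v\in\Sigma$.*

*Proof.* Increasing $d$ or $e$ by one increases $de$ by more than $W$. Hence two distinct points of $\Sigma$ differ by $(\alpha,-\beta)$ with $\alpha\beta>0$. This gives injectivity, and we may assume $v=(a,-b)$ with $ab>0$.

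The points to be counted satisfy $|ae-bd-ab|\le W$. Fix one of them, $(d,e)$, and write any other as $(d+\alpha,e-\beta)$. Then $|a\beta+b\alpha|\le2W$, so $|\alpha|+|\beta|\le2W$. It follows that $|\alpha e-\beta d|\le W+\alpha\beta\le2W^2$.

For two such differences we obtain $|\alpha_1\beta_2-\alpha_2\beta_1|\,e\le8W^3<e$. The points are therefore collinear. Along their line, $de$ is a quadratic polynomial with nonzero integer leading coefficient, which gives the bound. ∎

### 4.2 Observability on a thin band

Let $I$ be an interval with centre $x_I$ and $|I|\le\operatorname{dist}(I,0)$. Let $2I$ be its concentric double, and let $0<\theta\le\frac12$. We consider sets of modes such that
$$|I|\le\theta h_j,\qquad 2I\subset\{|x|\le(1-\theta)h_j\}, \tag{4.2}$$
in one of three cases, with parameters $b,M>0$:

- **(A)** $\theta=\frac12$ and $|I|\ge b$;
- **(B)** $\varepsilon=0$, $\theta=\frac12$, and all modes satisfy $n_j\ge L_j/2$ and $|I|\ge bh_j$;
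- **(C)** $\varepsilon>0$, and all modes satisfy $n_j\ge L_j/2$, $h_j^3\le|I|$ and $h_j\le M|I|$.

Reflection in $y$ gives the same cases with negative $n_j$.

**Proposition 4.3.** *Let $\gamma,T>0$. There are $C$ and $K$ such that the following holds. If the modes of $g$ are as above and satisfy $k_j\ge K$, and $F\subset I\times\mathbb T$ has density at least $\gamma$, then*
$$\sum_j\frac{|I|}{h_j}|a_j|^2\le C\int_0^T\|g\|^2_{L^2(F)}dt .$$
*The constant $C$ depends only on $\varepsilon,\gamma,T$ and, in cases (A) and (B), on $b$. The threshold $K$ may also depend on $\theta$ and $M$.*

It is essential below that $C$ is independent of $\theta$ and $M$ in case (C).

*Proof.* **Step 1: reduction to oscillating profiles.** Call a nonvanishing function $u$ on $2I$ *tame* if $|I|^r|u^{(r)}|\le C|u|$ for $r=1,2$. A tame function varies by a bounded factor on $2I$. Products and powers preserve tameness, as do sums and integrals of functions of one sign.

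The function $q$ is tame. On $2I$, (2.1) and (4.2) give
$$\theta L^2h_j^2\le p_j^2\le L^2h_j^2,\qquad n^2|I|^r|q^{(r)}|\le C\theta L^2h_j^2\quad(r=1,2).$$
So $p_j$ is tame, with an absolute constant. Moreover, $|I|p_j\ge\sqrt\theta\,(|I|/h_j)k_j$ is as large as we wish when $K$ is large.

Put $f_j=(p_j(x_I)/p_j)^{1/2}\cos S_j$. The amplitude is comparable to one, and $S_j'\asymp p_j(x_I)\ge1/|I|$. Hence $f_j$ satisfies (3.1). By Lemma 2.1, on $I$ we have
$$w_j=\beta_j\big(f_j+O_\theta(1/K)\big),\qquad\beta_j^2\ge c/h_j .$$

We shall prove that there is $A$, with the dependence stated for $C$, such that for every $W_0$ the family is $(A,W_0)$-regular once $K$ is large. Proposition 3.3, applied to the coefficients $\beta_ja_j$, then gives the result. The error $O_\theta(1/K)$ is absorbed using (2.2).

**Step 2: freezing the eigenvalue.** Fix a window $[E_0,E_0+W]$ with $1\le W\le W_0$, and keep only its modes. Since $E_j\ge k_j^2$, the number $E_0$ is large. Two modes with the same $n$ have eigenvalues at least $L_j+L_{j'}>W$ apart, so the $n_j$ are distinct.

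In case (A), let $J$ be the smallest symmetric interval containing the $n_j$. In the other cases, let $J$ be the smallest interval containing them. For real $n\in J$, define
$$p(x,n)=\sqrt{E_0-q(x)n^2},\qquad\mathsf L(n)=\sqrt{E_0+(1-\varepsilon)n^2}.$$
For $K$ large, $p(\cdot,n_j)^2\ge p_j^2/2$ and $0\le L_j-\mathsf L(n_j)\le\frac12$. The tameness bounds at the largest $|n_j|$ imply those at smaller $|n|$, so $p(\cdot,n)$ is tame for all $n\in J$.

Also $|I|(p_j-p(\cdot,n_j))\le W|I|/p_j\le1$. Therefore
$$f_j=\sum_\pm\sigma_j^\pm\exp\Big(\pm i\int_{x_I}^xp(\cdot,n_j)\Big),\qquad|I|^r|\partial_x^r\sigma_j^\pm|\le C\quad(r\le2). \tag{4.3}$$

Direct differentiation gives
$$\partial_np=-\frac{qn}p,\qquad\partial_n^2p=-\frac{qE_0}{p^3},\qquad\mathsf L''=\frac{(1-\varepsilon)E_0}{\mathsf L^3}.$$
Put $\bar h=1$ in case (A), and $\bar h=\max h_j$ otherwise. Since $|n|/\mathsf L$ increases with $|n|$, we have on $2I\times J$
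$$p^2/\mathsf L^2\le1-n^2/\mathsf L^2\le\bar h^2 .$$
In each of the three cases, $|I|q\ge c\bar h^3$. This follows from $q\ge c|I|^2$ in (A) and (B), and from $q\ge\varepsilon$ in (C). We obtain the key comparison
$$|\mathsf L''|\le C|I|\,|\partial_n^2p|. \tag{4.4}$$

**Step 3: almost orthogonality.** Fix an integer $d\ne0$, and consider the pairs with $n_j-n_{j'}=d$. By Parseval's identity in $y$, the required form of (3.3) follows from the Bessel inequality
$$\sum_{n_j-n_{j'}=d}\Big|\frac1{|I|}\int_IGf_jf_{j'}\Big|^2\le C\sqrt W\,\frac1{|I|}\int_I|G|^2,\qquad G\in L^2(I). \tag{4.5}$$

Index the pairs by $n=n_j$. By (4.3), $f_jf_{j'}$ is a sum of four terms. Each has an amplitude obeying the bounds of (4.3), and a phase whose derivative is, up to sign, one of
$$\Pi_\pm(x,n)=p(x,n)\pm p(x,n-d).$$
We treat the four terms separately. We have $\partial_n\Pi_-=\int_{n-d}^n\partial_n^2p$. In case (A), evenness gives $\partial_n\Pi_+=\int_{d-n}^n\partial_n^2p$, and we treat the ranges $n\ge d/2$ and $n<d/2$ separately. In cases (B) and (C), $\partial_n\Pi_+$ is a sum of two negative tame functions.

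In every case, $\Pi_\pm(\cdot,n)-\Pi_\pm(\cdot,n')$ is tame for $n\ne n'$. Take a smooth cutoff equal to one on $I$ and supported in $2I$, and form the Gram matrix of the terms with this weight, divided by $|I|$. Two integrations by parts bound its entries by
$$C\big(1+|I|\,|\Pi_\pm(x_I,n)-\Pi_\pm(x_I,n')|\big)^{-2}.$$
By Schur's test, (4.5) is reduced to the following claim.

*For at most $C\sqrt W$ pairs does $|I|\Pi_\pm(x_I,n)$ lie in a given unit interval.*

**Step 4: counting.** Consider first $\Pi_-$ in any case, or $\Pi_+$ in case (A). The function $r(n)=\mathsf L(n)\pm\mathsf L(n-d)$ obeys the same integral formula as $\Pi_\pm$, with $\mathsf L''$ in place of $\partial_n^2p$. By (4.4),
$$|r(n)-r(n')|\le C|I|\,|\Pi_\pm(x_I,n)-\Pi_\pm(x_I,n')| .$$
Moreover, $r(n)$ is within $1$ of the integer $L_j\pm L_{j'}$. So the vector $(L_j,n_j)-(\mp L_{j'},n_{j'})$ takes $O(1)$ values among the pairs being counted.

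Each value arises $O(\sqrt W)$ times. In case (B) this is Lemma 4.2. In cases (A) and (C) it is Lemma 4.1, part 2. When $\varepsilon=0$ in case (A), the cone condition holds because $h_j\ge2b$.

It remains to treat $\Pi_+$ in cases (B) and (C). Both of its terms decrease with $n$, so $|I|p(x_I,n_j)$ also lies in a unit interval. On $J$ we have $n\ge\mathsf L/2$, and hence
$$|I|\,|\partial_np|\ge\frac{|I|q}{2\bar h}.$$
In case (B), this is at least $c\bar h^2\ge c|(\mathsf L-n)'|$. So $L_j-n_j$ takes $O(1)$ values, and Lemma 4.2 leaves $O(1)$ modes.

In case (C), it is at least $\varepsilon/(2M)$. So the points $(L_j,n_j)$ lie in a disc whose radius depends only on $\varepsilon$ and $M$. Lemma 4.1, part 1, leaves $O(\sqrt W)$ modes, and $M$ affects only the threshold $K$. This proves the claim. ∎

## 5. Proof of Theorem 3

### 5.1 Proof of the negative statement

For $n\ge1$, let $w_n=c_n\cos^{n+1/2}x$ be the highest weight profile, corresponding to $\ell=n$. Wallis' formula gives $w_n^2\le C\sqrt n\,e^{-nx^2}$.

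Suppose that $\Gamma_T(\omega)=0$. There are sequences $r$, $y_0$ and $\zeta\to0^+$ such that
$$\int_0^T\!\!\int_{-r}^r\mathbf 1_\omega(x,y_0+t)\,dx\,dt\le\zeta r .$$
Put $N=\lceil1/(\zeta r^2)\rceil$, and let $\omega'$ be the part of $\omega$ where $y\in y_0+[0,T]$. Splitting at $|x|=r$ gives
$$\int_{\omega'}\sqrt Ne^{-Nx^2}\le C\sqrt N\,\zeta r+C\int_{|s|>r\sqrt N}e^{-s^2}ds\to0. \tag{5.1}$$

If $\Gamma_{2\pi}(\omega)=0$, apply this with $T=2\pi$. The eigenfunctions $w_Ne^{iNy}$ then have mass on $\omega$ tending to zero, so (1.2) fails in every time. This proves the negative statement for $\varepsilon>0$, and also (b)⇒(a) in Corollary 1.2.

Now let $\varepsilon=0$. The highest weight mode has eigenvalue $n+\frac14$. Up to a phase,
$$g(t,x,y)=N^{-1/2}\sum_{N\le n<2N}w_n(x)e^{in(y-y_0-t)}$$
is a normalized solution. Orthogonality in $t$ gives $\int_0^T|g|^2dt\le C_T\sqrt Ne^{-Nx^2}$. By (5.1), its observation on $\omega'$ tends to zero.

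Since $c_{n+1}\ge c_n$, we have $\int w_nw_{n+1}\ge\int w_n^2\cos x\to1$. Hence $\int\cos(y-y_0-t)|g(t)|^2\to1$, so the mass of $g(t)$ concentrates at longitude $y_0+t$. For each $t\in(0,T)$, the mass on $\omega\setminus\omega'$ therefore tends to zero. By dominated convergence, (1.2) fails. ∎

### 5.2 Proof of the positive statement

Assume $\Gamma\ge\gamma$. If $\varepsilon=0$, we may assume $T\le2\pi$, since $\Gamma_T\le\lceil T/2\pi\rceil\Gamma_{2\pi}$. In that case put $\tau=\gamma/16\le T/8$, so that $\Gamma_{T-4\tau}(\omega)\ge\gamma/2$. If $\varepsilon>0$, put $\tau=T/8$. In both cases let $T_1=T-3\tau$. All constants below depend on $\omega$ only through $\gamma$.

For $0<h\le1$, set
$$A_h=\{\delta h\le|x|\le h/8\},\qquad\delta=\frac{\gamma}{128\pi}\le\frac1{32}.$$
We also write $A_h$ for the corresponding band on the sphere. The definition of $\Gamma$ with $r=h/8$ gives
$$\iint_{A_h\times S}\mathbf 1_\omega\,dx\,dy\ge\frac{\gamma h}{32}. \tag{5.2}$$
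Here $S=\mathbb T$ if $\varepsilon>0$, and $S$ is any arc of length $T_1-\tau$ if $\varepsilon=0$.

Cut $A_h$ into intervals of length between $\delta h/2$ and $\delta h$. By (5.2), $\omega$ has density at least $c(\gamma)$ over one of them, which we call $I_h$. It satisfies (4.2), with $\theta=\frac12$, for every mode with $h_j\ge h/2$.

**Proposition 5.1.** *There are $\eta\in(0,\frac1{10}]$, $R_0$ and $C$ such that, if $R\ge R_0$ and all modes of $g$ satisfy $e^{-\eta}R\le\sqrt{E_j}\le e^\eta R$, then*
$$\|a\|^2\le C\int_0^{T_1}\|g\|^2_{L^2(\omega)}dt .$$

We shall use a nonnegative function $\varphi\in C_c^\infty((e^{-\eta},e^\eta))$ such that $\sum_{r\in\mathbb Z}\varphi(e^{r\eta}\xi)^2=1$ for $\xi>0$. It equals one near $\xi=1$.

*Proof for $\varepsilon=0$.* Let $\varphi_0(\xi)=1$ for $|\xi|\le1$, and $\varphi_0(\xi)=\varphi(|\xi|)$ otherwise. Define the pieces
$$g_1=\varphi_0(D_y/R)g,\qquad g_h^\pm=\varphi(\pm hD_y/R)g\quad(h=e^{-\eta},e^{-2\eta},\dots).$$
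Their squared norms add up to $\|a\|^2$. We say that $g_1$ has scale $1$ and $g_h^\pm$ has scale $h$.

**Step 1: each piece is observable.** We claim that every piece $u$, of scale $h$, satisfies
$$\|u(0)\|^2\le C\int_0^{T_1}\|u\|^2_{L^2(\omega\cap A_h)}dt. \tag{5.3}$$
The modes of $g_1$ have $h_j\ge\frac12$ and $k_j\asymp R$. For $R$ large, case (A) of Proposition 4.3 on $I_1$ gives (5.3).

By symmetry, it remains to treat $u=g_h^+$. Its modes satisfy
$$h/2\le h_j\le2h,\qquad n_j\ge L_j/2,\qquad k_j\asymp Rh,$$
with absolute constants. If all $k_j\ge K$, case (B) on $I_h$ gives (5.3). The threshold $K$ is independent of $\eta$.

Otherwise $Rh\le CK$, all $k_j\le CK$, and $n_j\asymp_KR^2$. The odd integers $2k_j=(E_j-k_j^2)/n_j$ then lie in an interval of length $O(K\eta)+O_K(R^{-2})$. We fix $\eta$ so small that, for $R$ large, they all coincide, say $k_j=k$. Since $E_j=2kn_j+k^2$, the piece is transported rigidly:
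$$|u(t,x,y)|=|u(0,x,y-2kt)| .$$
As $2k\ge1$, the integral in (5.3) is at least $\int\rho\,|u(0)|^2$, where
$$\rho(x,y)=\frac1{2k}\int_0^{T_1}\mathbf 1_{\omega\cap A_h}(x,y+t)\,dt .$$

Fix a smooth finite partition $\sum_r\chi_r(y)^2=1$, with $\chi_r$ supported in an arc $[y_r,y_r+\tau]$. On this support,
$$\rho(x,y)\ge\rho_r(x):=\frac1{2k}\int_{y_r+\tau}^{y_r+T_1}\mathbf 1_{\omega\cap A_h}(x,y')\,dy' .$$
The function $\rho_r$ is bounded and supported in $A_h$, and $\int\rho_r\ge ch$ by (5.2). By Lemma 2.1, part 1, the subset of $A_h$ where $h_jw_j^2<\zeta^2$ has measure $O(\zeta h)$. Hence $\int\rho_rw_j^2\ge c$.

Write $u(0)=\sum b_nw_{(n)}e^{iny}$, where $w_{(n)}$ is the profile with parameters $k$ and $n$. For $n$ outside the range of the piece, define $w_{(n)}$ to be the profile at the nearest endpoint of that range. Lemma 2.1, part 4, gives
$$\|w_{(n)}-w_{(n')}\|_{L^2(A_h)}\le CR^{-2}|n-n'| .$$
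By Young's inequality, in $L^2(A_h\times\mathbb T)$,
$$\chi_ru(0)=\sum_n(\hat\chi_r*b)_n\,w_{(n)}e^{iny}+O(R^{-2}\|b\|).$$
Since $\sum_r\|\hat\chi_r*b\|^2=\|b\|^2$, orthogonality in $y$ yields
$$\int\rho|u(0)|^2\ge\sum_r\int\rho_r|\chi_ru(0)|^2\ge(c-CR^{-2})\|b\|^2 .$$
This proves (5.3) for $R$ large.

**Step 2: summation over scales.** Apply Lemma 3.4 with $N=R/h$ on each circle of $A_h$, at each time. The sets $A_h$ have bounded overlap. Summing (5.3), we obtain for every $\zeta>0$
$$\|a\|^2\le C\zeta\sum_h\int_0^{T_1}\|e^{h|D_y|/R}g\|^2_{L^2(A_h)}dt+C_\zeta\int_0^{T_1}\|g\|^2_{L^2(\omega)}dt .$$
On $A_h$ we have $h\le|x|/\delta$. By (2.2) and Lemma 2.2, the sum over $h$ is at most
$$C\sum_j|a_j|^2\int e^{2|n_jx|/(\delta R)}w_j^2\,dx\le C\|a\|^2 .$$
We conclude by taking $\zeta$ small. ∎

*Proof for $\varepsilon>0$.* Now all modes have $L_j\asymp R$ and $h_j^2\asymp k_j/R$. Write $\mathcal O(g)=\int_0^{T_1}\|g\|^2_{L^2(\omega)}dt$. In Steps 1 and 2, we assume only that
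$$R/2\le\sqrt{E_j}\le2R,\qquad n_j>0,\qquad h_j\le h_*,$$
where the small constant $h_*$ will be fixed in Step 2.

**Step 1: the smallest scale.** Let $I=[-r,r]$ with $r=c_0R^{-1/2}$, where $c_0$ is so small that $r\le h_j/2$ for all modes. Then $|I|/h_j\asymp k_j^{-1/2}$, and $\omega$ has density at least $\gamma/(4\pi)$ over $I$. Since $|I|L_jh_j\ge c$, Lemma 2.1, part 1, shows that $f_j=\sqrt{h_j}\,w_j$ satisfies (3.1) on $I$.

Fix $K'$, and consider the modes with $k_j\le K'$ in a window of length $W$. Because $E_j=\varepsilon n_j^2+2k_jn_j+k_j^2$, they lie in a disc of radius $O(K'+W)$. For $R$ large, their $n_j$ are distinct, and by Lemma 4.1 there are $O(\sqrt W)$ of them. Each difference $n_j-n_{j'}$ thus occurs $O(\sqrt W)$ times. Parseval's identity gives (3.3) with constant $C\sqrt W$, where $C$ is independent of $K'$.

Apply Proposition 3.3 to the modes with $k_j\le K'$, and bound the other modes by (2.2). For $R\ge R_0(K')$, this gives
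$$\sum_{k_j\le K'}k_j^{-1/2}|a_j|^2\le C\mathcal O(g)+C\sum_{k_j>K'}k_j^{-1/2}|a_j|^2 .$$
In particular, for $K\le K'$,
$$\sum_{k_j\le K}|a_j|^2\le C\sqrt K\,\big(\mathcal O(g)+K'^{-1/2}\|a\|^2\big). \tag{5.4}$$

**Step 2: the other scales.** Let $0<\theta\le\frac18$, $M\ge64\pi/\gamma$ and $h_*^2=\theta/M$. Cover $0<|x|\le1$ by the intervals
$$I=\pm[s,(1+\theta)s],\qquad s=(1+\theta)^{-r},\quad r\ge1 .$$
Call $I$ *dense* if $\omega$ has density at least $\gamma/(32\pi)$ over it. Call a mode *active* on $I$ if
$$k_j>K,\qquad(1+2\theta)s\le(1-\theta)h_j,\qquad h_j\le Ms .$$
The active modes satisfy (4.2). They fall under case (C), with parameter $M/\theta$, because $h_j^3\le h_*^2Ms=|I|$. For $K$ large in terms of $\theta$ and $M$, Proposition 4.3 and (2.2) give, for each dense $I$,
$$\sum_{j\text{ active}}\frac{|I|}{h_j}|a_j|^2\le C\int_0^{T_1}\|g\|^2_{L^2(\omega\cap(I\times\mathbb T))}dt+C\sum_{j\text{ not active}}|a_j|^2\int_Iw_j^2. \tag{5.5}$$
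Here $C$ is independent of $\theta$, $M$ and $K$.

A mode with $k_j>K$ is active on every interval meeting $\{2h_j/M\le|x|\le(1-4\theta)h_j\}$. We draw two consequences.

First, its mass on the other intervals is $O(M^{-1}+\sqrt\theta)$ when $K$ is large. This follows from Lemma 2.1, parts 1 and 3.

Second, the dense intervals on which it is active have total length at least $\gamma h_j/(8\pi)$. Indeed, $\omega\cap\{|x|<h_j/2\}$ has $dx\,dy$ measure at least $\gamma h_j/2$. The region $|x|<2h_j/M$ accounts for at most $\gamma h_j/8$, and so do the intervals which are not dense.

Summing (5.5) over the dense intervals therefore gives
$$\sum_{k_j>K}|a_j|^2\le C\mathcal O(g)+C\sum_{k_j\le K}|a_j|^2+C(M^{-1}+\sqrt\theta)\|a\|^2 .$$
Fix $\theta$ and $M$ so that the last coefficient is at most $\frac14$. This fixes $h_*$ and $K$. Then take $K'$ large in (5.4). For $R$ large we obtain $\|a\|^2\le C\mathcal O(g)$. The same holds when all $n_j$ are negative.

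**Step 3: all modes.** Let $g$ now be as in the proposition. Choose $\psi_0,\psi_+,\psi_-\in C_c^\infty(\mathbb R)$ whose squares add up to one on $\{\varepsilon\xi^2\le2\}$, with
$$\operatorname{supp}\psi_0\subset\{\varepsilon\xi^2\le1-4\eta\},\qquad\operatorname{supp}\psi_\pm\subset\{\pm\xi>0,\ \varepsilon\xi^2\ge1-8\eta\}.$$
Recall that $L_j^2h_j^2=E_j-\varepsilon n_j^2$.

The modes of $\psi_\pm(D_y/R)g$ have $h_j^2\le C\eta$. We fix $\eta$ so small that Steps 1 and 2 apply to these two pieces. The modes of $\psi_0(D_y/R)g$ have $h_j^2\ge c\eta$ and $k_j\ge c\eta R$. For $R$ large, this piece is observed by case (A) of Proposition 4.3, on $I_h$ with $h\asymp\sqrt\eta$.

Finally, $\|e^{|D_y|/R}g\|\le C\|a\|$. Lemma 3.4 gives, for every $\zeta>0$,
$$\|a\|^2\le C\sum_{\psi\in\{\psi_0,\psi_+,\psi_-\}}\mathcal O(\psi(D_y/R)g)\le C\zeta\|a\|^2+C_\zeta\mathcal O(g).$$
Taking $\zeta$ small completes the proof. ∎

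*End of the proof of Theorem 3.* Suppose first that all modes of $g$ have $E_j>R_0^2$, where $R_0$ is an integer power of $e^\eta$. For such powers $R\ge R_0$, put $g_R=\varphi(\sqrt H/R)g$. Then $\sum_R\|g_R\|^2=\|a\|^2$.

The function $g_R$ is the convolution in time of $g$ with $R^2\kappa(R^2t)$, for a fixed Schwartz function $\kappa$. For $t\in(\tau,T-2\tau)$, replacing $g$ by $\mathbf 1_{(0,T-\tau)}g$ changes this convolution by $O(R^{-2}\|a\|)$ in $L^2(\mathbb S^2)$. Apply Proposition 5.1 on the interval $(\tau,T-2\tau)$, whose length is $T_1$. Plancherel's theorem in time gives
$$\|a\|^2\le C\sum_R\int_\tau^{T-2\tau}\|g_R\|^2_{L^2(\omega)}dt\le C\int_0^{T-\tau}\|g\|^2_{L^2(\omega)}dt+C\sum_{R\ge R_0}R^{-4}\|a\|^2 .$$
For $R_0$ large, the last term is absorbed.

We remove the low frequencies by Haraux's method [10]. Let $\lambda_1,\dots,\lambda_N$ be the distinct eigenvalues of $H$ not exceeding $R_0^2$. Write a general solution as $g=g_{\rm low}+g_{\rm high}$ accordingly. Choose $\chi\in C_c^\infty(0,\tau/N)$, nonnegative and of integral one, and put
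$$\Psi(\xi)=\prod_{r=1}^N\big(1-\hat\chi(\xi-\lambda_r)\big).$$
This function vanishes at the $\lambda_r$. Its modulus is bounded below on the rest of the spectrum, which is discrete. Moreover, $\Psi(H)g(t)$ is the integral of $g(t+t')$ against a finite measure on $[0,\tau]$. The high frequency estimate, applied to $\Psi(H)g$, yields
$$\|g_{\rm high}(0)\|^2\le C\int_0^T\|g\|^2_{L^2(\omega)}dt .$$

The low part lies in a fixed finite-dimensional space of real analytic functions on $\mathbb S^2$, and $\mu(\omega)\ge c\gamma$. By compactness of the unit sphere of this space, $\|g_{\rm low}(t)\|\le C\|g_{\rm low}(t)\|_{L^2(\omega)}$, uniformly in such sets $\omega$. Integrating in time and using the bound on $g_{\rm high}$ proves (1.2). ∎

*Proof of Corollary 1.2.* Theorem 3 with $T=2\pi$, applied to an eigenfunction, gives (a)⇒(c). The implication (c)⇒(b) is immediate, and (b)⇒(a) was shown in Section 5.1. ∎
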